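\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}

\title{R\'enyi Private $L_1$ and Nuclear Norm Optimization with $T$ Gaussian Releases Has Optimal Exponent $T/(T+1)$ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study R\'enyi differentially private minimization of an average of $n$ convex losses, each $1$-Lipschitz in the Euclidean norm, over the unit ball of the $L_1$ norm or the nuclear norm. The algorithm sees the data through $T$ adaptive uses of the Gaussian mechanism. The released statistics may be nonlinear and of any dimension, and computation is unrestricted. Let $\mu\le1$ be the privacy parameter, and put $r=1/(n\mu)$ for vectors and $r=\sqrt m/(n\mu)$ for $m\times m$ matrices. If $r\le1/2$ and the length of the vector, or $m$, is at least $2/r^2$, we prove that the minimax excess empirical risk is $r^{T/(T+1)}$, up to logarithmic factors and fixed powers of $T$. When $1/r$ and the dimension are polynomial in $n$, it follows that $\Theta(\log n/\log\log n)$ releases are necessary and sufficient to come within a polylogarithmic factor of the optimal risk $r$. We also find the exact exponent for $L_a$ and Schatten-$a$ balls with $1<a<2$, where the corresponding number of releases is only $\Theta(\log\log n)$. The lower bound extends to subsampled releases and to polynomially small $L_1$ penalties. The matching algorithm adds its noise to the signed square root of each update.
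\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse and low-rank models are often fitted to personal records $D=(d_1,\dots,d_n)$ by solving
\begin{equation}\label{eq:problem}
\min_{x\in K}\;F(x):=\frac1n\sum_{i=1}^n f(x,d_i)+h(x).
\end{equation}
Here $f$ is a convex loss with bounded gradient, $h$ is a data-independent convex regularizer such as $\lambda\|x\|_1$, and $K$ is a ball of the $L_1$ norm or the nuclear norm known to contain the solution. A common way to make a solver private is to add Gaussian noise to a quantity of low sensitivity and continue from the noisy value. We call one such step a \emph{release}. Output perturbation makes a single release, and noisy gradient methods make one in every iteration.

Chen and Lee~\cite{chenlee} gave two R\'enyi differentially private (RDP) versions of ADMM for non-smooth regularizers. Their ssADMM releases subsampled gradients. Their mpADMM repeats output perturbation in every epoch, and the reason they give is that the sensitivity of a longer run is hard to compute. This raises a question that does not depend on ADMM. With a better sensitivity analysis, a better solver, or a better choice of what to release, would one release be enough? If not, how many are needed?

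In this paper we answer the question for general convex Lipschitz losses in high dimension. We allow an algorithm to release any functions of the data whatsoever, provided that the noise is calibrated to their global sensitivity. No fixed number of releases is enough, and each further release improves the risk by a polynomial factor. For the $L_1$ and nuclear norms the optimal exponents are $1/2,2/3,3/4,\dots$. This slow convergence disappears when $L_1$ is replaced by $L_a$ for any fixed $a\in(1,2)$.

With $r$ as in the abstract, our contributions are the following.
\begin{itemize}
\item We give an algorithm that makes $T$ releases and has excess risk $r^{T/(T+1)}$ on the $L_1$ and nuclear norm balls, up to logarithms and a factor $T^{3/2}$ (Theorem~\ref{thm:upper}). It works in every dimension, for every convex $h$, and needs one non-private convex solve per release.
\item We prove a matching lower bound for all algorithms with $T$ releases, when the vector length or matrix side is at least $2/r^2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}). The hard instance is a multi-output regression problem with a Huber-type loss. The argument also covers subsampling and $L_1$ penalties with $\lambda\le n^{-\Omega(1)}$, so it applies to both algorithms of~\cite{chenlee}.
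\item For $L_a$ and Schatten-$a$ balls with $1\le a<2$, in the same regime, we show that the optimal exponent is
\[
1-\frac1{1+\kappa+\dots+\kappa^T},\qquad \kappa=\frac2a-1 .
\]
When $1/r$ and the dimension are polynomial in $n$, near-optimal risk therefore takes $\Theta(\log\log n)$ releases for fixed $a>1$, and $\Theta(\log n/\log\log n)$ releases for $a=1$ (Corollary~\ref{cor:count}).
\end{itemize}
The hard losses satisfy the three assumptions listed in~\cite{chenlee}: they are convex, continuously differentiable, and have bounded gradient. Their smoothness constant grows polynomially with $n$, and they are not generalized linear losses. We claim no lower bound for logistic regression, or for mechanisms such as objective perturbation that are not built from Gaussian releases.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:algorithm} presents the algorithm, Section~\ref{sec:lower} proves the lower bound and compares the two, and Section~\ref{sec:conclusion} concludes.

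\section{Related Work}
\label{sec:related}

Output perturbation for empirical risk minimization was analyzed in~\cite{cms} and developed in~\cite{wu,zhang,lowy}. Optimal rates on Euclidean balls are due to~\cite{bst}. The closest upper bound in our setting is that of Talwar, Thakurta and Zhang~\cite{ttz}. Their noisy mirror descent has excess risk $\tilde O(1/(n\epsilon))$ on the $L_1$ ball under $(\epsilon,\delta)$-differential privacy, and it makes $\tilde\Theta(n^2\epsilon^2)$ releases. Our outer loop follows the iterative localization of Feldman, Koren and Talwar~\cite{fkt}, which Asi et al.~\cite{afkt} adapted to $L_1$ geometry with gradients bounded in $L_\infty$. Our proximal term for $a=1$ is a relative of the hyperbolic entropy of~\cite{ghs}. Taking a root before adding noise has been used for a different privacy goal in~\cite{finley}.

Steinke~\cite{steinke} asked how well private selection can be solved using only the Gaussian mechanism on arbitrary low-sensitivity queries. Leeman and Manurangsi~\cite{lm} gave a nearly optimal algorithm. Our model is a vector-valued version of theirs in which the rounds are counted. The role of interaction has been studied at length under local privacy~\cite{stu,jmnr,df}. There each message depends on one record, whereas one of our releases may contain the exact solution of any optimization problem on the whole dataset. We know of no published lower bound on the number of such releases for~\eqref{eq:problem}.

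Our hard instance is a linear form of pointer chasing~\cite{nw}, a problem already used for local privacy in~\cite{jmnr}. We write Gaussian noise as a sum of independent parts, as is done for gradual release~\cite{khp,arnp}, and we bound correlations by mutual information in the manner of~\cite{rz}. The new step is Lemma~\ref{lem:step}, which eliminates one arbitrary Gaussian release at only an additive loss.

\section{Preliminaries}
\label{sec:prelim}

Two datasets are \emph{neighboring} if they differ in one record. The letters $c,C$ denote positive absolute constants, and all functions are assumed measurable.

\subsection{R\'enyi Differential Privacy}

\begin{definition}[RDP~\cite{mironov}]
A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if the R\'enyi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\epsilon$ for all neighboring $D,D'$. We call it \emph{$\mu$-private} if it is $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$.
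\end{definition}

\begin{lemma}[\cite{mironov,bs}]\label{lem:rdp}
Adding standard Gaussian noise to a statistic of $L_2$ sensitivity $\mu$ is $\mu$-private. Under adaptive composition the values $\mu^2$ add. If $\mathcal M$ is $\mu$-private and $D,D'$ differ in $N$ records, then $\KL(\mathcal M(D)\|\mathcal M(D'))\le N^2\mu^2/2$.
\end{lemma}

Throughout, $0<\mu\le1$.

\subsection{Regularized Empirical Risk Minimization}

We treat vectors and matrices together. Let $\V$ be the space of block diagonal matrices with $g$ blocks of size $m\times m'$, where $m\ge m'$. An element has $q=gm'$ columns with $m$ free entries each, so $\V$ has dimension $p=mq$. Write $\|x\|_a$ for the $L_a$ norm of the singular values of $x$. Thus $\|x\|_2$ is the Euclidean norm and $\|x\|_\infty$ is the operator norm. The norm $\|x\|_1$ is the usual $L_1$ norm if $m=m'=1$, the group lasso norm if $m'=1$, and the nuclear norm if $g=1$.

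Fix $a\in[1,2)$ and let $K=\{x\in\V:\|x\|_a\le1\}$. We assume:
\begin{itemize}
\item \textbf{Convexity.} The functions $f(\cdot,d)$ and $h$ are finite and convex on $\V$.
\item \textbf{Bounded gradient.} Each $f(\cdot,d)$ is $1$-Lipschitz in $\|\cdot\|_2$.
\end{itemize}
Other radii and Lipschitz constants follow by scaling. The \emph{excess risk} of an output $\hat x$ is $\E F(\hat x)-\min_KF$. We use the notation
\begin{equation}\label{eq:notation}
r=\frac{\sqrt m}{n\mu},\qquad \kappa=\frac2a-1\in(0,1],\qquad \theta_t=\kappa+\dots+\kappa^t,\qquad \beta_T=\frac{\theta_T}{1+\theta_T}.
\end{equation}
Here $\theta_0=0$ and $\theta_t=\kappa(1+\theta_{t-1})$. For $a=1$ we have $\beta_T=T/(T+1)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|x\|_a\le s^{\kappa/2}\|x\|_2\quad\text{if $x$ has at most $s$ nonzero columns.}
\end{equation}

\subsection{Algorithms with $T$ Releases}

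\begin{definition}[$T$-release algorithm]\label{def:model}
The algorithm draws a seed $U$ independently of the data. The seed includes batches $B_1,\dots,B_T$, where $B_t$ is a uniformly random subset of $\{1,\dots,n\}$ of fixed size $\gamma_tn\ge1$. For $t=1,\dots,T$ the algorithm obtains
\[
Y_t=H_t(D;U,Y_{<t})+Z_t .
\]
The $Z_t$ are independent standard Gaussian vectors, and $H_t$ is any function with values in a Euclidean space of any finite dimension. For all values of the arguments, replacing record $i$ moves $H_t$ by at most $\mu_t$ if $i\in B_t$, and not at all otherwise. The output is any function of $(U,Y_1,\dots,Y_T)$.

The algorithm has \emph{budget} $\mu$ if $\sum_t\gamma_t^2\mu_t^2\le\mu^2$. Its \emph{raw budget} is $b=\max\{1,(\sum_t\mu_t^2)^{1/2}\}$. It is \emph{full-batch} if every $\gamma_t=1$.
\end{definition}

Other noise covariances are covered by rescaling $H_t$. A full-batch algorithm with budget $\mu$ is $\mu$-private and has $b=1$. One example is mpADMM, with $T$ the number of epochs.

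The definition also includes ssADMM, with $T$ the number of iterations. At order $2$, the amplification bound of~\cite{wbk} charges step $t$ the amount
\[
\epsilon_t=\ln\big(1+\gamma_t^2\min\{4(e^{\mu_t^2}-1),\,2e^{\mu_t^2}\}\big).
\]
If $\sum_t\epsilon_t\le\mu^2$, then $\gamma_t^2(e^{\mu_t^2}-1)\le(e^{\epsilon_t}-1)/2\le\epsilon_t$. The algorithm then has budget $\mu$, and
\begin{equation}\label{eq:raw}
b^2\le T\ln(1+n^2)\qquad(n\ge2).
\end{equation}

For a set $J$ of records define $\chi(J)=\E\sum_t\mu_t^2|B_t\cap J|^2$. Since $\E|B_t\cap J|^2\le\gamma_t^2|J|^2+\gamma_t|J|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:group}
\chi(J)\le\mu^2|J|^2+b\mu|J|\le2\mu^2|J|^2\qquad\text{whenever }|J|\ge b/\mu .
\end{equation}

\subsection{Information Inequalities}

We use the chain rule, data processing, and three standard facts about mutual information~\cite{pw}. The third is the Donsker--Varadhan inequality.
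\begin{itemize}
\item[(I1)] $I(X;Y\mid W)\le\E\KL(P_{Y|X,W}\|P'_W)$ for any reference law $P'_W$ that depends only on $W$.
\item[(I2)] If $Y_1,\dots,Y_k$ are independent given $(X,W)$, then $I(X;Y_1,\dots,Y_k\mid W)\le\sum_iI(X;Y_i\mid W)$.
\item[(I3)] For bounded $\phi$, $\E\phi(X,Y)\le I(X;Y)+\sup_y\ln\E e^{\phi(X,y)}$.
\end{itemize}

\section{Algorithm}
\label{sec:algorithm}

\subsection{Model perturbation with a root transform}

Consider a vector in the $L_1$ ball. If we observe it with noise $\sigma$ in each coordinate, we can recover it to Euclidean distance about $\sqrt\sigma$. If we observe its signed square root with the same noise, the distance falls to about $\sigma$. The square root can have much larger sensitivity than the vector itself. We control it with a proximal term whose curvature dominates the squared derivative of the root.

Assume $r\le1$. Define $\tau$ by $\tau^{a/2}=r/4$ and put $\ell=\ln(2/\tau)$, so that $1\le\ell\le\ln(32/r^2)$. Let $\mathcal S_\nu(s)=\sign(s)(|s|-\nu)_+$ denote soft thresholding, and set
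\[
\psi(s)=\sign(s)|s|^{a/2},\qquad \psi^{-1}(s)=s|s|^\kappa,\qquad \psi_\tau=\mathcal S_{r/4}\circ\psi .
\]
These odd functions act on $x\in\V$ through its singular values, which for vectors means coordinatewise. Let $R$ be the even $C^1$ function with $R(0)=0$ and $R''(s)=|s|^{a-2}\mathbf 1\{|s|>\tau\}$ almost everywhere. Let $\Phi(x)$ be the sum of $R$ over the singular values of $x$. Then $\Phi$ is convex and differentiable, with $\nabla\Phi(x)=R'(x)$~\cite{lewis}.

\begin{lemma}\label{lem:spectral}
The following hold for $x,x',y,y'\in\V$.
\begin{itemize}
\item[(a)] $\|\psi_\tau(x)-\psi_\tau(x')\|_2^2\le\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle$.
\item[(b)] If $\|y\|_2,\|y'\|_2\le2$, then $\|\psi^{-1}(y)-\psi^{-1}(y')\|_2\le8\|y-y'\|_\infty^\kappa$.
\item[(c)] If $\|x\|_a\le2$, then $0\le\Phi(x)\le4\ell$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:spectral}. Let $w^2=\E\|Z\|_\infty^2$ for a standard Gaussian $Z\in\V$. The usual tail bound for Gaussian matrices~\cite{ds} and a union bound over the blocks give $m\le w^2\le Cm\ln(eg)$. The parameters of Algorithm~\ref{alg:root} are
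\begin{equation}\label{eq:params}
\Gamma=r^{-1/(1+\theta_T)},\qquad e_t=\Gamma^{-\theta_t},\qquad \sigma_t=\frac{e_{t-1}}{4w\Gamma},\qquad \rho=\frac{4\sqrt{T\ell}\,w\Gamma}{n\mu}.
\end{equation}

\begin{algorithm}[ht]
\caption{RDP model perturbation with a root transform}\label{alg:root}
\begin{algorithmic}[1]
\State \textbf{Input}: dataset $D$, budget $\mu$, number of releases $T$.
\State \textbf{Initialize}: $z_0=0$ and the parameters~\eqref{eq:params}.
\For{$t=1,\dots,T$}
\State $x_t\gets\argmin_{x\in K}\;F(x)+\rho\Big(\dfrac{\|x-z_{t-1}\|_2^2}{2e_{t-1}^2}+\dfrac{\Phi(x-z_{t-1})}{\ell}\Big)$ \Comment{kept secret}
\State $\tilde y_t\gets\psi_\tau(x_t-z_{t-1})+\sigma_tZ_t$ \Comment{release}
\State $\hat y_t\gets\mathcal S_\nu(\tilde y_t)$, with the least $\nu\ge0$ for which $\|\hat y_t\|_2\le2$ \Comment{denoise}
\State $z_t\gets$ Euclidean projection of $z_{t-1}+\psi^{-1}(\hat y_t)$ onto $K$
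\EndFor
\State \textbf{Output}: $\hat x\in\argmin_{x\in K}\;h(x)+\|x-z_T\|_2$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and excess risk}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:root} is a full-batch $T$-release algorithm with budget $\mu$. In particular, it is $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$.
\end{theorem}

\begin{proof}
Fix $z=z_{t-1}$, which is a function of the earlier releases. Let $x,x'$ be the minimizers in line 4 for two neighboring datasets. Put $s=\|x-x'\|_2$ and $\Delta=\|\psi_\tau(x-z)-\psi_\tau(x'-z)\|_2$. Subtract the two optimality conditions and take the inner product with $x-x'$. The shared losses, $h$ and the constraint contribute a nonnegative amount, by monotonicity of subgradients. The two differing losses contribute at least $-2s/n$. Lemma~\ref{lem:spectral}(a) then gives
\[
\rho\Big(\frac{s^2}{e_{t-1}^2}+\frac{\Delta^2}{\ell}\Big)\le\frac{2s}{n}.
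\]
Maximizing over $s$ shows that $\Delta\le\sqrt\ell\,e_{t-1}/(n\rho)=\sigma_t\mu/\sqrt T$. Hence $\tilde y_t/\sigma_t$ is a release with $\mu_t=\mu/\sqrt T$, and Lemma~\ref{lem:rdp} applies.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $a\in[1,2)$, $T\ge1$ and $r\le1$, the excess risk of Algorithm~\ref{alg:root} is at most
\[
C\,T^{3/2}\sqrt{\ln(e/r)\ln(eg)}\;r^{\beta_T}.
\]
\end{theorem}

\begin{proof}
Let $x_0$ minimize $F$ on $K$. We first show that
\begin{equation}\label{eq:track}
\E\|z_t-x_t\|_2^2\le64e_t^2\qquad(0\le t\le T).
\end{equation}
For $t=0$ this holds because $\|x_0\|_2\le1=e_0$. For $t\ge1$ let $y=\psi(x_t-z_{t-1})$. Then
\[
\|y\|_2^2=\|x_t-z_{t-1}\|_a^a\le4,\qquad \|\tilde y_t-y\|_\infty\le\bar\nu:=r/4+\sigma_t\|Z_t\|_\infty .
\]
By Weyl's inequality, each singular value of $\mathcal S_{\bar\nu}(\tilde y_t)$ is at most the corresponding singular value of $y$. So the threshold in line 6 is at most $\bar\nu$, and $\|\hat y_t-y\|_\infty\le2\bar\nu$. Projection onto $K$ does not increase the distance to $x_t$, so Lemma~\ref{lem:spectral}(b) gives $\|z_t-x_t\|_2\le8(2\bar\nu)^\kappa$. Since $r=e_T/\Gamma\le e_{t-1}/\Gamma$,
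\[
\big(\E(2\bar\nu)^2\big)^{1/2}\le r/2+2\sigma_tw\le e_{t-1}/\Gamma .
\]
Jensen's inequality and the identity $(e_{t-1}/\Gamma)^\kappa=e_t$ prove~\eqref{eq:track}.

Next compare $x_t$ with the feasible point $x_{t-1}$ in line 4. By~\eqref{eq:track} and Lemma~\ref{lem:spectral}(c),
\[
\E F(x_t)\le\E F(x_{t-1})+(32+4)\rho .
\]
Finally, write $\bar f=F-h$, which is $1$-Lipschitz. By the choice of $\hat x$,
\begin{align*}
F(\hat x)&\le\bar f(z_T)+\|\hat x-z_T\|_2+h(\hat x)\\
&\le\bar f(z_T)+\|x_T-z_T\|_2+h(x_T)\le F(x_T)+2\|x_T-z_T\|_2 .
\end{align*}
The excess risk is thus at most $36T\rho+16e_T$. The theorem follows from $e_T=r\Gamma=r^{\beta_T}$ and $\rho=4\sqrt{T\ell}\,(w/\sqrt m)\,r^{\beta_T}$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

In this section $h=0$ unless stated otherwise. A record is a pair $(A,l)$ with $A\in\R^{p\times p}$, $\|A\|_\infty\le1$ and $l\in\R^p$. Identifying $\V$ with $\R^p$, we use the loss
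\begin{equation}\label{eq:loss}
f(x,(A,l))=\sqrt{\|Ax-l\|_2^2+\delta^2}-\delta .
\end{equation}
It is convex, $1$-Lipschitz and $(1/\delta)$-smooth, and it is at least $(\|Ax-l\|_2-\delta)_+$. The \emph{zero record} $(0,0)$ has zero loss.

\begin{theorem}\label{thm:lower}
Let $a\in[1,2)$ and $T\ge1$, and let $Q$ satisfy $2\le Q\le1/r$ and $2Q^2\le q$. Put
\[
L=T+1,\qquad \eta=\frac1{100L},\qquad \Gamma=Q^{1/(1+\theta_T)},\qquad \delta=\frac{\eta}{2LQ}.
\]
Consider any $T$-release algorithm with budget $\mu$ whose raw budget satisfies
\begin{equation}\label{eq:hyp}
\Gamma^{\kappa^{T-1}}\ge b/\eta^3 .
\end{equation}
On some dataset, its excess risk for the loss~\eqref{eq:loss} is at least $25\eta^4\,r\,\Gamma$. This holds even if the output may lie outside $K$.
\end{theorem}

The solution of the hard instance is a chain of unit vectors $v_{j+1}=M_{j+1}v_j$ in spaces of growing dimension. The records that determine $v_t$ are few, so together they move a released statistic by too little to encode $v_{t+1}$. The records that contain $M_{t+1}$ are more numerous, but they can reveal this matrix in only a few directions. An algorithm must therefore learn about $v_t$ before the release in which it learns $v_{t+1}$. The next three subsections make this precise.

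\subsection{The hard instance}

For $1\le j\le L$ let $u_j=\Gamma^{\theta_{j-1}}$. Then $u_1=1$, $u_j\le u_{j+1}=(\Gamma u_j)^\kappa\le\Gamma u_j$, and $\Gamma u_L=Q$. Define
\[
s_1=\lfloor\eta^2\Gamma^2\rfloor,\quad s_{j+1}=\lfloor\Gamma^2u_j^2\rfloor,\quad p_j=ms_j,\quad k=\lfloor\eta^4\Gamma^2\rfloor,\quad N_j=\Big\lceil\frac{\eta^3\Gamma u_j\sqrt m}{\mu}\Big\rceil .
\]
By~\eqref{eq:hyp}, $\eta^3\Gamma\ge b\ge1$. Hence $N_j\ge b/\mu$, and each rounding changes its argument by a factor of at most $2$. For $2\le t\le T$ we have $u_t/u_{t-1}=\Gamma^{\kappa^{t-1}}\ge1/\eta$. Together with the choice of $s_1$, this gives
\begin{equation}\label{eq:ratio}
p_t/p_{t+1}\le2\eta^2\qquad(1\le t\le T).
\end{equation}
In particular $\sum_js_j\le2s_L\le2Q^2\le q$. Also $\sum_jN_j\le2L\eta^3Qrn\le n$.

We may therefore choose disjoint groups of $s_1,\dots,s_L$ columns, and disjoint sets of records $J_1,\dots,J_L$ of sizes $N_1,\dots,N_L$. Let $x^{(j)}\in\R^{p_j}$ be the part of $x$ in the $j$th group of columns, and put $y_j=Lu_jx^{(j)}$.

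Let $v_1$ be a uniformly random standard basis vector of $\R^{p_1}$. For $2\le j\le L$ let $M_j$ be a uniformly random $p_j\times p_{j-1}$ matrix with orthonormal columns. These choices are independent. Put $v_j=M_jv_{j-1}$, which is a unit vector. All records in $J_j$ equal the pair $(A,l)$ for which, after padding with zeros,
\[
Ax-l=\frac{y_j-M_jy_{j-1}}{2Lu_j},
\]
where $M_1y_0$ stands for $v_1$. Since $u_{j-1}\le u_j$, we have $\|A\|_\infty\le1/\sqrt2$. All other records are zero. The records in $J_1$ depend only on $v_1$, and for $j\ge2$ those in $J_j$ depend only on $M_j$.

Let $x^*$ have parts $v_j/(Lu_j)$ and be zero elsewhere. Then $F(x^*)=0$. Its first part has a single nonzero entry, and $s_j^{\kappa/2}\le u_j$ for $j\ge2$. By~\eqref{eq:holder}, each part has $\|\cdot\|_a$ norm at most $1/L$, so $x^*\in K$.

For any $x\in\V$ we have $\|y_L-v_L\|_2\le\sum_j\|y_j-M_jy_{j-1}\|_2$, because the $M_j$ are isometries. Since $\delta\le\eta/(2Lu_j)$, it follows that
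\begin{equation}\label{eq:risk}
F(x)\ge\sum_{j=1}^L\frac{N_j}{2Lu_jn}\big(\|y_j-M_jy_{j-1}\|_2-\eta\big)_+\ge\frac{\eta^3r\Gamma}{2L}\big(\|y_L-v_L\|_2-L\eta\big).
\end{equation}
It remains to show that $T$ releases cannot locate $v_L=v_{T+1}$.

\subsection{Eliminating one release}

For $0\le t\le T$, consider an observer who sees the first $t$ releases and all matrices after $M_{t+1}$:
\[
V_t=(U,\,Y_1,\dots,Y_t,\,M_{t+2},\dots,M_L).
\]
Let $P_E$ denote orthogonal projection onto $E$. We measure what the observer knows about $v_{t+1}$ by
\[
\zeta_t=\sup_E\;\E\|P_Ev_{t+1}\|_2 .
\]
The supremum is over subspaces $E\subseteq\R^{p_{t+1}}$ of dimension at most $k$ that are functions of $V_t$. Allowing $E$ to use further randomness independent of $(V_t,v_{t+1})$ does not change the supremum, since that randomness can be fixed.

\begin{lemma}\label{lem:haar}
Let $M$ be a uniformly random $p''\times p'$ matrix with orthonormal columns, where $p''\ge4p'$. Let $P$ be a random orthogonal projection on $\R^{p''}$ of rank at most $k$, possibly dependent on $M$. Then
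\[
\E\|PM\|_2^2\le\frac{16\,\big(I(M;P)+kp'\big)}{p''}.
\]
\end{lemma}

\begin{proof}
A standard Gaussian $p''\times p'$ matrix can be written as $G=M(G^\top G)^{1/2}$ with independent factors. By rotation invariance, $\E[G\mid M]=\bar sM$, where $\bar s$ is the expected average singular value of $G$. The expected least singular value is at least $\sqrt{p''}-\sqrt{p'}$~\cite{ds}, so $\bar s\ge\sqrt{p''}/2$. For a fixed projection $P_0$ of rank at most $k$, Jensen's inequality gives
\[
\E\exp\big(p''\|P_0M\|_2^2/16\big)\le\E\exp\big(\|P_0G\|_2^2/4\big)\le2^{kp'/2}.
\]
Now apply (I3).
\end{proof}

\begin{lemma}\label{lem:step}
For $1\le t\le T$, with $J_{\le t}=J_1\cup\dots\cup J_t$,
\[
\zeta_t\le\zeta_{t-1}+\eta+4\left(\frac{\chi(J_{t+1})/k+\chi(J_{\le t})+k\ln(3/\eta)+p_t}{p_{t+1}}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $M=M_{t+1}$ and fix a subspace $E=E(V_t)$ of dimension at most $k$. Choose, as a function of $E$, an indexed $\eta$-net of the unit ball of $E$ with at most $(3/\eta)^k$ points. Let $\xi$ be the net point that maximizes $\langle\xi,v_{t+1}\rangle$, and let $\iota$ be its index. Then $\|\xi\|_2\le1$ and
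\begin{equation}\label{eq:net}
\|P_Ev_{t+1}\|_2\le\langle M^\top\xi,v_t\rangle+\eta .
\end{equation}

\emph{Step 1: splitting the release.} Write $Z_t=Z'+Z''$, with independent Gaussian parts of variance $1/2$ per coordinate. Let $D^\circ$ be $D$ with the records in $J_{\le t}$ replaced by zero records. It is a function of $M_{t+1},\dots,M_L$. Define
\[
Y^\circ=H_t(D^\circ;U,Y_{<t})+Z',\qquad W=(U,\,Y_{<t},\,Y^\circ,\,M_{t+2},\dots,M_L).
\]
The true release is $Y_t=Y^\circ+\Delta+Z''$, where $\|\Delta\|_2\le\mu_t|B_t\cap J_{\le t}|$ and $Z''$ is independent of $(W,M,\Delta)$.

\emph{Step 2: two information bounds.} Let $W_0$ consist of $U$, $v_1$ and all $M_j$ with $j\ne t+1$. It is independent of $M$, so $I(M;W)\le I(M;Y_{<t},Y^\circ\mid W_0)$. Apply (I1), taking as reference the law of $(Y_{<t},Y^\circ)$ when the records in $J_{t+1}$ are replaced by zero records. Given the earlier vectors, the mean of the $i$th vector in this sequence moves by at most $\mu_i|B_i\cap J_{t+1}|$, and its noise variance is at least $1/2$. The chain rule for $\KL$ gives
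\begin{equation}\label{eq:info1}
I(M;W)\le\chi(J_{t+1}).
\end{equation}
Next apply (I1) to $Y_t$, taking as reference the Gaussian law with mean $Y^\circ$ and variance $1/2$. Convexity of $\KL$ gives $I(M;Y_t\mid W)\le\E\|\Delta\|_2^2\le\chi(J_{\le t})$. The vector $\xi$ is a function of $(W,Y_t,\iota)$, and $\iota$ takes at most $(3/\eta)^k$ values. Therefore
\begin{equation}\label{eq:info2}
I(M;\xi\mid W)\le\chi(J_{\le t})+k\ln(3/\eta).
\end{equation}

\emph{Step 3: resampling.} Put $\xi_1=\xi$. Using fresh randomness, draw $\xi_2,\dots,\xi_k$ independently from the conditional law of $\xi$ given $(W,M)$. The $k$ vectors are independent and identically distributed given $(W,M)$. Let $P$ be the projection onto their span. By (I2), \eqref{eq:info1} and~\eqref{eq:info2},
\begin{equation}\label{eq:info3}
I(M;P)\le I(M;W)+kI(M;\xi\mid W)\le\chi(J_{t+1})+k\big(\chi(J_{\le t})+k\ln(3/\eta)\big).
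\end{equation}
The large term $\chi(J_{t+1})$ appears only once, because all copies share $Y^\circ$.

Let $E_i=\spn\{M^\top\xi_j:j\ne i\}$, and let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $\xi_1,\dots,\xi_{i-1}$. The vectors $\xi_i^\perp$ are mutually orthogonal, have norm at most $1$, and lie in the range of $P$. Hence
\[
\sum_{i=1}^k\dist(M^\top\xi_i,E_i)^2\le\sum_{i=1}^k\|M^\top\xi_i^\perp\|_2^2\le\|PM\|_2^2 .
\]
The terms on the left have equal expectations. Lemma~\ref{lem:haar} applies by~\eqref{eq:ratio}, and with~\eqref{eq:info3} it gives
\begin{equation}\label{eq:dist}
\E\dist(M^\top\xi,E_1)^2\le\frac{16}{p_{t+1}}\Big(\frac{\chi(J_{t+1})}k+\chi(J_{\le t})+k\ln(3/\eta)+p_t\Big).
\end{equation}

\emph{Step 4: the earlier observer.} The pair $(W,M)$ is a function of $V_{t-1}$ and $Z'$, and $Z'$ is independent of $(V_{t-1},v_t)$. So $E_1$ is a function of $V_{t-1}$ and independent randomness. Its dimension is less than $k$, and thus $\E\|P_{E_1}v_t\|_2\le\zeta_{t-1}$. Both $M^\top\xi$ and $v_t$ have norm at most $1$, so
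\[
\langle M^\top\xi,v_t\rangle\le\|P_{E_1}v_t\|_2+\dist(M^\top\xi,E_1).
\]
Take expectations, use~\eqref{eq:net} and~\eqref{eq:dist}, and take the supremum over $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We have $p_{t+1}\ge m\Gamma^2u_t^2/2$, $k\ge\eta^4\Gamma^2/2$ and $\mu N_j\le2\eta^3\Gamma u_j\sqrt m$. By~\eqref{eq:group} and $u_{t+1}\le\Gamma u_t$,
\[
\frac{\chi(J_{t+1})}{kp_{t+1}}\le32\eta^2,\qquad
\frac{\chi(J_{\le t})}{p_{t+1}}\le16L^2\eta^6\le\eta^2,\qquad
\frac{k\ln(3/\eta)}{p_{t+1}}\le2\eta^4\ln(3/\eta)\le\eta^2 .
\]
With~\eqref{eq:ratio}, the fraction in Lemma~\ref{lem:step} is at most $36\eta^2$. Hence $\zeta_t\le\zeta_{t-1}+25\eta$. The view $V_0$ is independent of $v_1$, so $\zeta_0\le\sqrt{k/p_1}\le2\eta$. We conclude that $\zeta_T\le25L\eta=1/4$.

Let $y_L$ be the rescaled last part of the output. Its span $E$ is a function of $V_T$, and
\[
\E\|y_L-v_L\|_2\ge\E\|v_L-P_Ev_L\|_2\ge1-\zeta_T\ge3/4 .
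\]
By~\eqref{eq:risk}, the excess risk averaged over the instance is at least $\eta^3r\Gamma/(4L)=25\eta^4r\Gamma$. Some dataset attains at least the average. \qed

\subsection{The $L_1$ penalty}

The same bound holds for the penalized problem studied in~\cite{chenlee}.

\begin{proposition}\label{prop:penalty}
Let $a=m=m'=1$. In addition to the hypotheses of Theorem~\ref{thm:lower}, assume that $4Q^2\le p$ and $0\le\lambda\le1/(4Q)$. There is a differentiable convex $1$-Lipschitz loss for which the conclusion holds with $h=\lambda\|\cdot\|_1$ and the bound halved. On the hard datasets, $F$ has an unconstrained minimizer in $K$.
\end{proposition}

\begin{proof}
The hard instance uses at most $2Q^2$ coordinates. Take two copies $x^+,x^-$ of them, and use the loss
\[
\tfrac12f(x^+-x^-,d)-\lambda\mathbf 1^\top(x^++x^-)
\]
on records with $\|A\|_\infty\le1/\sqrt2$. Its gradient has norm at most $1/2+2Q\lambda\le1$. The linear term plus the penalty is nonnegative, so the new objective is at least half of the old objective at $x^+-x^-$. It vanishes when $x^\pm$ are the positive and negative parts of $x^*$ and all other coordinates are zero. This point lies in $K$. Apply the proof of Theorem~\ref{thm:lower} to the algorithm that outputs $\hat x^+-\hat x^-$.
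\end{proof}

\subsection{The optimal trade-off}

For comparison with unrestricted private algorithms we need a standard bound, of the kind proved in~\cite{bs}.

\begin{proposition}\label{prop:all}
Let $2\le Q\le1/r$, $Q^2\le q$ and $\delta\le1/(4Q)$. Every $\mu$-private algorithm has excess risk at least $rQ^{1-\kappa}/32$ for the loss~\eqref{eq:loss} on some dataset.
\end{proposition}

\begin{proof}
Let $s=\lfloor Q^2\rfloor$ and $N=\lfloor\sqrt{ms}/(2\mu)\rfloor\in[1,n]$. Let $v$ have independent uniform entries $\pm1/\sqrt{ms}$ in $s$ fixed columns. Take $N$ records in which $A$ projects onto these columns and $l=s^{-\kappa/2}v$, and let the other records be zero. By~\eqref{eq:holder}, $\min_KF=0$.

Let $y$ be the projection of $s^{\kappa/2}A\hat x$ onto the Euclidean unit ball. Lemma~\ref{lem:rdp} and (I1) give $I(v;y)\le ms/8$. Then (I3), applied to $(ms/2)\langle v,y\rangle$, gives $\E\langle v,y\rangle\le1/2$. Since $\|s^{\kappa/2}A\hat x-v\|_2\ge\|y-v\|_2\ge1-\langle v,y\rangle$, the excess risk is at least $(N/n)(s^{-\kappa/2}/2-\delta)\ge rQ^{1-\kappa}/32$.
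\end{proof}

Let $\mathcal R_T$ be the minimax excess risk of full-batch $T$-release algorithms with budget $\mu$, in the worst case over the functions $f$ and $h$ allowed in Section~\ref{sec:prelim}.

\begin{corollary}\label{cor:exact}
If $r\le1/2$ and $q\ge2/r^2$, then for every $a\in[1,2)$ and $T\ge1$,
\[
c\,T^{-4}\,r^{\beta_T}\;\le\;\mathcal R_T\;\le\;C\,T^{3/2}\sqrt{\ln(e/r)\ln(eg)}\;r^{\beta_T}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound take $Q=1/r$. Since $(1-\kappa)(1+\theta_T)=1-\kappa^{T+1}$,
\begin{equation}\label{eq:gap}
r\Gamma=r^{\beta_T}=r^\kappa\,\Gamma^{\kappa^{T+1}} .
\end{equation}
If~\eqref{eq:hyp} holds with $b=1$, use Theorem~\ref{thm:lower}. Otherwise $r^{\beta_T}\le r^\kappa/\eta^3$, and Proposition~\ref{prop:all} gives the bound.
\end{proof}

We finally count the releases needed for near-optimal risk. Fix $a$, $c_0>0$ and $C_0\ge4$, and let $n\to\infty$ with $r\le n^{-c_0}$ and $g\le n^{1/c_0}$. Let $T^*$ be the least $T$ for which $T$-release algorithms with budget $\mu$ guarantee excess risk $r^\kappa(\ln n)^{C_0}$ for all allowed losses. Subsampling is permitted, subject to~\eqref{eq:raw}. In both cases below, Proposition~\ref{prop:all} shows that no $\mu$-private algorithm can guarantee less than $r^\kappa/32$ when $h=0$.

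\begin{corollary}\label{cor:count}
\leavevmode
\begin{itemize}
\item[(i)] If $a=1$ and $q\ge n^{c_0}$, then $T^*=\Theta(\ln n/\ln\ln n)$. For vectors, this remains true when $h=\lambda\|\cdot\|_1$ with any given $0\le\lambda\le n^{-c_0}$.
\item[(ii)] If $1<a<2$ and $q\ge2/r^2$, then $T^*=\Theta(\ln\ln n)$.
\end{itemize}
The implied constants depend only on $a$, $c_0$ and $C_0$.
\end{corollary}

\begin{proof}
(i) Since $1/r\le n$, the choice $T=\lceil\ln n/\ln\ln n\rceil$ gives $r^{\beta_T}\le r\ln n$. Theorem~\ref{thm:upper} then gives excess risk $O(r(\ln n)^{7/2})$. For the converse take $Q=n^{c_0/2}/4$, and suppose that $T+1\le c_1\ln n/\ln\ln n$. If $c_1$ is small enough, then $\Gamma=Q^{1/(T+1)}\ge(\ln n)^{C_0+5}$. By~\eqref{eq:raw}, condition~\eqref{eq:hyp} holds for large $n$. Theorem~\ref{thm:lower}, or Proposition~\ref{prop:penalty}, gives excess risk $\Omega(r(\ln n)^{C_0+1})$.

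(ii) Take $Q=1/r$, so that $n^{c_0(1-\kappa)}\le\Gamma\le n$. For $T=\lceil\ln\ln n/\ln(1/\kappa)\rceil$ the last factor in~\eqref{eq:gap} is at most $e$, and Theorem~\ref{thm:upper} meets the target. If $T+1\le\ln\ln n/(2\ln(1/\kappa))$, that factor is $\exp(\Omega(\sqrt{\ln n}))$. Then~\eqref{eq:hyp} holds, and the bound of Theorem~\ref{thm:lower} exceeds the target.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We determined, up to logarithms and powers of $T$, the excess risk attainable with $T$ Gaussian releases for convex Lipschitz losses on high-dimensional $L_a$ and Schatten-$a$ balls with $1\le a<2$. For these problems, repeating output perturbation as in mpADMM cannot be avoided by any sensitivity analysis. On the $L_1$ and nuclear norm balls, one release attains only the square root of the optimal risk, and nearly logarithmically many are needed to close the gap. It remains open to find the corresponding exponents for losses with constant smoothness, for generalized linear models, and for additive noise that is not Gaussian.

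\appendix

\section{Proof of Lemma~\ref{lem:spectral}}
\label{app:spectral}

For $x\in\V$ let
\[
\tilde x=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}.
\]
The eigenvalues of this symmetric matrix are the singular values of $x$, their negatives, and possibly further zeros. For an odd function $\phi$, the matrix $\phi(\tilde x)$ is obtained from $\phi(x)$ by the same construction. Given $x,x'\in\V$, let $(\lambda_i,o_i)$ and $(\lambda_j',o_j')$ be orthonormal eigensystems of $\tilde x$ and $\tilde x'$. The weights $\pi_{ij}=\langle o_i,o_j'\rangle^2$ are doubly stochastic. Expanding in these two bases gives, for odd functions $\phi_1,\phi_2$,
\begin{equation}\label{eq:double}
\langle\phi_1(x)-\phi_1(x'),\phi_2(x)-\phi_2(x')\rangle=\frac12\sum_{i,j}\pi_{ij}\big(\phi_1(\lambda_i)-\phi_1(\lambda_j')\big)\big(\phi_2(\lambda_i)-\phi_2(\lambda_j')\big).
\end{equation}

(a) Almost everywhere, $(\psi_\tau')^2=(a/2)^2R''\le R''$. By the Cauchy--Schwarz inequality,
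\[
(\psi_\tau(s)-\psi_\tau(s'))^2\le(R'(s)-R'(s'))(s-s')
\]
for all real $s,s'$. Now apply~\eqref{eq:double} to both sides of the claim.

(b) For real $s,s'$, the mean value theorem and $|s-s'|\le|s|+|s'|$ give
\[
|\psi^{-1}(s)-\psi^{-1}(s')|\le2(|s|+|s'|)^\kappa|s-s'|\le2(|s|+|s'|)\,|s-s'|^\kappa .
\]
Using~\eqref{eq:double} for the pair $y,y'$, we obtain
\[
\|\psi^{-1}(y)-\psi^{-1}(y')\|_2^2\le4\sum_{i,j}\pi_{ij}\big(\lambda_i^2+(\lambda_j')^2\big)|\lambda_i-\lambda_j'|^{2\kappa}.
\]
For each $i$ we have $\sum_j\pi_{ij}(\lambda_i-\lambda_j')^2=\|(\tilde y-\tilde y')o_i\|_2^2\le\|y-y'\|_\infty^2$. Since $\kappa\le1$, Jensen's inequality gives $\sum_j\pi_{ij}|\lambda_i-\lambda_j'|^{2\kappa}\le\|y-y'\|_\infty^{2\kappa}$. The same holds with $i$ and $j$ exchanged. The right side above is therefore at most
\[
8\big(\|y\|_2^2+\|y'\|_2^2\big)\|y-y'\|_\infty^{2\kappa}\le64\|y-y'\|_\infty^{2\kappa}.
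\]

(c) The function $R$ vanishes on $[0,\tau]$. For $\tau\le s\le2$ we have $0\le R'(s)=\int_\tau^su^{a-2}\,du\le s^{a-1}\ln(s/\tau)\le\ell s^{a-1}$, and so $0\le R(s)\le\ell s^a$. All singular values of $x$ are at most $2$. Hence $0\le\Phi(x)\le\ell\|x\|_a^a\le4\ell$. \qed

\end{document}
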